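# How Much Independence Does Texture Segmentation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The occlusion model of McCann et al. describes the scale of a texture by its persistence length, a distance beyond which pairs of pixels are independent. We ask how accurately this property allows an image to be segmented, and what is gained when it holds for $r$ pixels at a time. We determine the minimax fraction of mislabeled pixels, up to constants, for mutually independent flat textures that have known value distributions and need not be stationary. Let $\eta=(\epsilon+1)P/(\Delta n^2)$ be small, where $n$ is the side of the image, $P\ge 8n$ bounds the boundary length, $\epsilon$ is the persistence length, and $\Delta$ is the contrast. For arbitrary boundaries and even $r$, the error is of order $\eta^{r/(r+1)}$, and local histograms with one window attain it. For boundaries contained in a connected network of length at most $P$, it is of order $\eta(\log 1/\eta)^{1/2}$ for $r=2,3$, of order $\eta(\log\log 1/\eta)^{1/4}$ for $r=4,5$, and of order $\eta$ for $r\ge6$. For such boundaries, six is therefore the least order that gives the rate of full independence. The estimator in the connected case is an exhaustive search.

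**Index Terms**—image segmentation, occlusion models, texture, local histograms, limited independence, minimax rates

## I. INTRODUCTION

When two textures meet without an edge, the boundary between them must be inferred from the statistics of many pixels. The achievable accuracy then depends on how those pixels are related.

McCann et al. [1] model such images as occlusions of random fields. They say that a field has *persistence length* $\epsilon$ if any two pixels farther apart than $\epsilon$ are independent. This definition concerns pairs, but their concentration theorem is proved by treating a whole set of separated pixels as mutually independent. The two properties agree for their dead leaves examples and differ in general. Pairwise independent fair bits can all agree on a block of $m$ pixels with probability of order $1/m$ [2], so a texture can contain convincing imitations of another texture. We ask what these imitations cost, and how much independence removes the cost.

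### A. Previous Work

Occlusion models and their local histograms are studied in [3], [1]. Rocha Neto et al. [4] estimate the value distributions of the regions under the same assumption on distant pairs. These works do not give minimax rates for the labeling. Classifying textures by the order of their statistics goes back to Julesz [5].

Minimax boundary estimation with independent pixels is classical [6]. More recent results recover rectangular partitions in Gaussian noise [7] and localize anomalous patches in dependent fields [8]. We know of no earlier rates that depend on the order of independence.

Our lower bounds use the duality between $r$-wise independent distributions and polynomials [2], combined with hypercontractivity as in O'Donnell and Zhao [9]. Narayanan [10] proved a related separation in one dimension: the maximum of a pairwise independent walk can be too large by a logarithmic factor, whereas four-wise independence prevents this. Multiscale statistics for faint paths, and random paths with few intersections, appear in [11], [12]. We borrow both ideas.

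### B. Contributions

For independent flat textures with known value distributions, we obtain two results.

1. We find the minimax error for boundaries of bounded length at every finite order $r$. A rule based on one local histogram per pixel attains it.
2. We find the minimax error for boundaries contained in a connected network. It is polynomially smaller, and it improves twice as $r$ grows, at $r=4$ and at $r=6$.

### C. Outline

Section II gives the model and the two theorems. Section III describes the estimators, and Section IV describes the textures that defeat every estimator. Section V concludes. The proofs are in the appendices.

## II. MATHEMATICAL FRAMEWORK

### A. Notation and Background

Let $X=\{0,\dots,n-1\}^2$, with $n$ a power of two, and regard pixels as unit squares tiling $[0,n]^2$. The boundary of $[0,n]^2$ is the *frame*. For a square $Q$, we write $2Q$ and $3Q$ for its closed concentric dilates.

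Following [1], a *texture* is a random field $F$ on $X$ with values in a finite set $V$. It is *flat* if all its pixels have the same value distribution. Given mutually independent flat textures $F_0,\dots,F_{N-1}$ with value distributions $p_0,\dots,p_{N-1}$, and a labeling $\sigma:X\to\{0,\dots,N-1\}$, we observe the *occlusion*
$$f(x)=F_{\sigma(x)}(x).$$

The distributions have *contrast* $\Delta\in(0,1/2]$ if
$$\Big\|\sum_i c_ip_i\Big\|_1\ge\Delta\sum_i|c_i|\qquad\text{whenever }\sum_i c_i=0 .$$
For two textures, this says that their total variation distance is at least $\Delta$.

We write $\lesssim$ and $\asymp$ for comparisons up to constants depending only on $N$ and the order $r$ defined next.

### B. Persistence Length of Order $r$

**Definition 1 (Order).** *Let $\epsilon\ge0$ be an integer and $2\le r\le\infty$. A texture has persistence length $\epsilon$ of order $r$ if each $F(x)$ is independent of the joint values at any $r-1$ locations whose $\ell^1$ distances from $x$ exceed $\epsilon$.*

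Order two is the definition in [1]. A dead leaves texture with bounded templates and independent colors has order $\infty$. For $\epsilon=0$, the definition says that the pixels are $r$-wise independent.

### C. Occlusions with Short Boundaries

Let $\partial\sigma$ be the union of the pixel edges that separate different labels.

**Definition 2 (Classes of labelings).** *The class $\Sigma(P)$ consists of the labelings for which $\partial\sigma$ has length at most $P$. A* network *is a connected union of pixel edges that contains the frame. The class $\Sigma_c(P)$ consists of the labelings for which $\partial\sigma$ lies in a network of length at most $P$.*

Thus a labeling in $\Sigma_c(P)$ can be outlined without lifting the pen. Strokes that only link one outline to another are allowed, and they count toward the length.

Let $d(\sigma,\tau)$ be the number of pixels at which two labelings differ. For a class $\Sigma$, define
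$$R_r(\Sigma)=\sup_{(p_i)}\ \inf_{\hat\sigma}\ \sup_{\sigma\in\Sigma,\ (F_i)}\ \frac{\mathbb E\,d(\hat\sigma(f),\sigma)}{n^2}.$$
The outer supremum is over lists of at most $N$ distributions with contrast $\Delta$, where $N\ge2$. The inner one is over independent flat textures with those distributions and persistence length $\epsilon$ of order $r$. The estimator knows the $p_i$ and the parameters. Put
$$\eta=\frac{(\epsilon+1)P}{\Delta n^2}.$$
In both theorems, $\eta_0>0$ depends only on $r$ and $N$.

**Theorem 1 (Short boundaries).** *Let $r\ge2$ be even, $P\ge8n$, and $\eta\le\eta_0$. Then*
$$R_r(\Sigma(P))\asymp R_{r+1}(\Sigma(P))\asymp\eta^{r/(r+1)} .$$

**Theorem 2 (Connected boundaries).** *Let $P\ge8n$ and $\eta\le\eta_0$. Then $R_r(\Sigma_c(P))\asymp\eta\lambda$, where*
$$\lambda=\begin{cases}(\log 1/\eta)^{1/2},& r=2,3,\\ (\log\log 1/\eta)^{1/4},& r=4,5,\\ 1,& 6\le r\le\infty.\end{cases}$$

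For example, fix $\epsilon$ and $\Delta$, let $P\asymp n$, and use the original definition of persistence length. The optimal number of mislabeled pixels is then of order $n^{4/3}$ for arbitrary boundaries and $n\sqrt{\log n}$ for connected ones. With independence of order six, the latter drops to $n$.

## III. PROPOSED ALGORITHMS

### A. Unmixing

For each $i$, there is a function $\phi_i$ on $V$, with range in an interval of length one, such that
$$\sum_v\phi_i(v)p_l(v)=\Delta\,1_{\{l\ne i\}} .$$
To see this, consider the functional $\sum_l c_lp_l\mapsto-\Delta c_i$ on combinations with $\sum_l c_l=0$. It has norm at most $1/2$ with respect to $\ell^1$, because $|c_i|\le\frac12\sum_l|c_l|$. Extend it by Hahn–Banach and subtract a constant.

Set $y_i(x)=\phi_i(f(x))$. Then
$$\mathbb E\,y_i(x)=\Delta\,1_{\{\sigma(x)\neq i\}},\qquad |y_i(x)-\mathbb E\,y_i(x)|\le1. \tag{1}$$

### B. One Window

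Let $W_x=\{x'\in X:\|x'-x\|_\infty<h\}$, and put
$$\alpha_i(x)=1-\frac1{\Delta|W_x|}\sum_{x'\in W_x}y_i(x'),\qquad\hat\sigma(x)=\arg\max_i\alpha_i(x). \tag{2}$$
The $\alpha_i(x)$ are unbiased mixture weights computed from the local histogram at $x$. So (2) is a version of the maximum weight rule of [1], with the value distributions given. It attains the rate in Theorem 1.

### C. Products of Histograms

Here we take $\epsilon=0$ and $r=2k$, with $k\in\{1,2,3\}$. Appendix D reduces the general case to this one. Let $\beta=2$ if $k=1$, and $\beta=4$ otherwise. Let $h$ be the power of two with $\lambda\le\Delta h<2\lambda$.

Consider a dyadic square $W$ of side $s=2^{j-1}h$, where $j\ge1$. For $x,x'\in W$, define
$$K(x,x')=\sum_Q\frac1{\operatorname{side}(Q)},$$
summing over dyadic squares $Q\subseteq W$ of side at least $h$ that contain both pixels. For $\mu:W\to[0,1]$ and $y:W\to\mathbb R$, let
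$$G(\mu)^k=\sum_x\mu(x)\,(K\mu)(x)^{k-1},\qquad U(y)=\sum_{x_1,\dots,x_k\text{ distinct}}y(x_1)\prod_{c=2}^kK(x_1,x_c)\,y(x_c).$$
With $U_+=\max(U,0)$, normalize these as
$$z(\mu)=\frac{G(\mu)}{(sj^{k-1})^{1/k}},\qquad\hat z(y)=\Big(\frac{U(y)_+}{sj^{k-1}}\Big)^{1/k}.$$

**Lemma 1 (Accuracy improves with scale).** *Suppose the $y(x)$ are $2k$-wise independent, with means $\mu(x)\in[0,1]$ and $|y-\mu|\le1$. Then*
$$\mathbb E|\hat z(y)-z(\mu)|^\beta\lesssim\begin{cases}1,&k=1,\\ j^{-1},&k=2,\\ j^{-4/3},&k=3.\end{cases}$$

Let $s_0$ be the largest power of two not exceeding $n^2/P$. For small $\eta$, we have $h\le s_0$. Fix an admissible network $\Gamma_\tau$ for each $\tau\in\Sigma_c(P)$. Let $\mathcal T_\tau$ consist of

- all dyadic squares of side $s_0$, and
- the four children of each dyadic square $W$ with $h<\operatorname{side}(W)\le s_0$ and $3W\cap\Gamma_\tau\neq\emptyset$.

Our estimator is any minimizer over $\Sigma_c(P)$ of
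$$\Phi(\tau)=\sum_{W\in\mathcal T_\tau}\operatorname{side}(W)\sum_i\big|\hat z_W(y_i)-z_W(\Delta1_{\{\tau\ne i\}})\big|^\beta. \tag{3}$$

**Lemma 2 (Labelings that fit are close).** *For every image and all $\sigma,\tau\in\Sigma_c(P)$,*
$$d(\sigma,\tau)\lesssim hP+h\lambda^{-\beta}\big(\Phi(\sigma)+\Phi(\tau)\big).$$

Both lemmas are proved in Appendix A.

## IV. HARD TEXTURES AND DISCUSSION

### A. Imitation

Take $\epsilon=0$, $V=\{-1,1\}$, and $\theta=2\Delta$. The texture $F_1$ will have independent pixels of mean $\theta$. The texture $F_0$ will be *$r$-wise uniform*, meaning that any $r$ of its pixels are independent fair signs. These two textures have contrast $\Delta$.

**Definition 3 (Imitation).** *A* feature *is a set $B\subseteq X$ together with a random subset $A\subseteq B$ of fixed size $m$. Let $\pi$ be the law on $V^B$ obtained by drawing $A$ and then drawing independent signs, with mean $\theta$ on $A$ and mean zero elsewhere. The feature can be* imitated with probability *$q\in(0,1]$ if some $r$-wise uniform law $\nu$ satisfies*
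$$\sum_{\zeta\in V^B}\min\{\nu(\zeta),q\pi(\zeta)\}\ge q/2. \tag{4}$$

**Lemma 3 (Imitation forces errors).** *Take features on disjoint sets $B$, with sizes $m_B\le\Lambda/2$ and imitation probabilities $q_B$. Suppose $\Sigma$ contains the indicator of every union of realizations, at most one from each feature, whose area is at most $\Lambda$. Then*
$$n^2R_r(\Sigma)\gtrsim\min\Big\{\Lambda,\sum_Bq_Bm_B\Big\}.$$

**Lemma 4 (Blocks and curves).** *Let $t$ be an integer with $\theta t\ge1$, and call a $t\times t$ square a* cell.

1. *For even $r$, a cell (with $A=B$) can be imitated with probability $\gtrsim(\theta t)^{-r}$.*
2. *Let $r\in\{2,4\}$ and $M=2^{j-1}$. There is a random function $H:\{0,\dots,M-1\}\to\{0,\dots,3M-1\}$, always of total variation at most $2M$, with the following property. In a rectangle of $M\times3M$ cells, the union of the cells $(x,H(x))$ can be imitated with probability $\gtrsim(\theta t)^{-r}j^{1-r/2}$.*
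3. *If $\theta t<2$, a cell can be imitated at order $\infty$ with probability $e^{-4}/2$.*

*Parts 1 and 2 also hold at order $r+1$, with the same bounds.*

Both lemmas are proved in Appendix B.

### B. Discussion

The three cases of Theorem 2 come from one series. A thin feature can leave a boundary at any of about $\log(1/\eta)$ scales, and at scale $j$ its imitation probability carries the factor $j^{1-r/2}$. The sum over $j\le J$ grows like $J$ for $r=2$ and like $\log J$ for $r=4$. For $r=6$ it converges. The upper bound produces the same three behaviors through Lemma 1.

The lower bounds use one pair of textures, chosen without reference to the labeling or the estimator. They therefore hold even if the full laws of the textures are known.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For independent flat textures with known value distributions, we found the optimal segmentation error at every finite order of independence. When boundaries lie in a connected network, order six gives the rate of full independence and order five does not.

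Several questions remain. Our upper bounds take the value distributions as given, so they do not cover the factorization step of [1]. We have no efficient method for minimizing (3). Our hard textures are flat but not stationary, and our hard connected labelings use linking strokes. We have not determined whether requiring stationarity, or forbidding such strokes, improves the rates.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* For $k=1$, the sum $U$ has mean $G$ and variance at most $s^2$, which gives the claim. Now let $k\in\{2,3\}$. Write $G=G(\mu)$, $\kappa^k=sj^{(k-1)/2}$, and $\mu(Q)=\sum_{x\in Q}\mu(x)$.

**The kernel.** We have $K=\sum_\ell K_\ell$ over dyadic $\ell\in[h,s]$. Here $K_\ell$ is $\ell$ times the orthogonal projection onto functions that are constant on dyadic squares of side $\ell$. Hence $0\preceq K\preceq2sI$, and the entries of $K$ lie in $[0,2]$.

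Let $c(x,x')\le j$ count the squares in the definition of $K(x,x')$. Multiplying the nested projections gives $K^2(x,x')\le3c(x,x')$. Also $K(x,x')=(2^{c(x,x')}-1)/s$. Therefore
$$K^2(x,x)\le3j,\qquad \big(K^2(x,x')\big)^2\lesssim sK(x,x'),\qquad\|K\mu\|_2^2\le2s\langle\mu,K\mu\rangle. \tag{5}$$
On a square $Q$ of side $\ell$, we have $K\mu\ge\mu(Q)/\ell$. Thus
$$\sum_{\operatorname{side}(Q)=\ell}\frac{\mu(Q)^k}{\ell^{k-1}}\le G^k,\qquad\mu(Q)\le\ell^{1-1/k}G. \tag{6}$$

**The expansion.** Put $u=y-\mu$ and expand $U=\mathbb EU+T_1+\dots+T_k$, where $T_a$ is multilinear of degree $a$ in $u$. By $2k$-wise independence, $\|T_1\|_{L^4}$ and $\|T_a\|_{L^2}$ are bounded by constants times the $\ell^2$ norms of their coefficients. All coefficients are nonnegative, so dropping the requirement of distinct indices only increases them. We claim that
$$\|T_1\|_{L^4}+|\mathbb EU-G^k|\lesssim\kappa G^{k-1},\qquad\|T_a\|_{L^2}\lesssim\kappa^aG^{k-a}\quad(a\ge2). \tag{7}$$

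For $k=2$, the coefficient arrays are $K\mu$ and $K$, up to constant factors. By (5), their squared norms are at most $2sG^2\le2\kappa^2G^2$ and $3js^2=3\kappa^4$. The omitted diagonal terms sum to at most $2\mu(W)\le2\kappa G$. This proves (7) for $k=2$.

For $k=3$, Cauchy–Schwarz and (6) give
$$\mathcal E:=\langle\mu,K\mu\rangle\le\mu(W)^{1/2}G^{3/2}\le s^{1/3}G^2 .$$
The terms with a repeated index sum to at most $6\mathcal E\le6\kappa G^2$. The coefficient arrays are as follows.

- *Degree three.* The array $K(x,x')K(x,x'')$ has squared norm at most $9s^2j^2=9\kappa^6$.
- *Degree two.* The arrays are $K(x,x')(K\mu)(x)$ and $K\operatorname{diag}(\mu)K$. By (5), the first has squared norm at most $6js\mathcal E$. The second has squared norm $\sum_{x,x'}\mu(x)\mu(x')(K^2(x,x'))^2\lesssim s\mathcal E$. Both are $\lesssim\kappa^4G^2$.
- *Degree one.* The arrays are $(K\mu)^2$ and $K(\mu\cdot K\mu)$. By (6), with sums over squares of side $\ell$,
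$$\|K_\ell\mu\|_4^4=\sum_Q\frac{\mu(Q)^4}{\ell^2}\le\ell^{2/3}G^4,$$
$$\|K_\ell(\mu\cdot K\mu)\|_2^2\le\sum_Q\mu(Q)\sum_{x\in Q}\mu(x)(K\mu)(x)^2\le\ell^{2/3}G^4 .$$
The triangle inequality over $\ell$ bounds the $\ell^2$ norms of both arrays by a constant times $s^{1/3}G^2\le\kappa G^2$.

This proves (7) for $k=3$.

**Taking roots.** Absorb $\mathbb EU-G^k$ into $T_1$, and let
$$Z=\max_a\big(|T_a|/G^{k-a}\big)^{1/a}.$$
If $G=0$, then only $T_k$ is present, and we use only $a=k$. By (7), $\|Z\|_{L^4}\lesssim\kappa$.

We have $|U-G^k|\le\sum_aZ^aG^{k-a}$ and
$$|U_+^{1/k}-G|\le\min\big\{|U-G^k|/G^{k-1},\ |U-G^k|^{1/k}\big\}.$$
Using the first bound when $Z<G$ and the second otherwise gives $|U_+^{1/k}-G|\le kZ$. After normalization,
$$\|\hat z-z\|_{L^4}\lesssim j^{-(k-1)/(2k)}. \qquad\blacksquare$$

We use the following property of networks repeatedly.

**(N)** If a dyadic square $Q$ of side $\ell$ meets a network $\Gamma$, then $\Gamma\cap2Q$ has length at least $\ell/2$.

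Indeed, $\Gamma$ either leaves $2Q$ or lies inside it with length at least $4n$. The doubles of dyadic squares of one size have bounded overlap. So a network of length at most $P$ meets $\lesssim P/\ell$ dyadic squares of side $\ell$, and the same holds for their triples.

*Proof of Lemma 2:* Start from the squares of side $s_0$. Split a square whenever its side exceeds $h$ and its triple meets both $\Gamma_\sigma$ and $\Gamma_\tau$. The final squares partition $X$ and belong to $\mathcal T_\sigma\cap\mathcal T_\tau$. Those whose triples meet both networks have side $h$, so by (N) their total area is $\lesssim hP$.

By symmetry, it remains to treat the final squares $W$ with $3W\cap\Gamma_\sigma=\emptyset$. Write $s$ for the side of $W$. Every point of $2W$ is at $\ell^\infty$ distance at least $s/2$ from $\Gamma_\sigma$. If $s<s_0$, that distance is also at most $6s$, because the parent of $W$ was split. Hence these squares $2W$ have bounded overlap. With $L_W=\operatorname{length}(\Gamma_\tau\cap2W)$, we get
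$$\sum_WL_W\lesssim P .$$

On such a square, $\sigma$ has a constant value $i$. Let $E=\{x\in W:\tau(x)\ne i\}$ and $m=|E|$. The squares with $m\le2hL_W$ contribute $\lesssim hP$ to $d(\sigma,\tau)$.

Suppose instead that $m>2hL_W$. Then $m\ge hs$. This follows from (N) if $\Gamma_\tau$ meets $W$, and from $E=W$ otherwise.

Let $n_\ell$ count the dyadic squares of side $\ell\in[h,s]$ that meet $E$. Each of them lies in $E$ or meets $\Gamma_\tau$. By (N),
$$n_\ell\lesssim \frac m{\ell^2}+\frac{L_W}\ell\lesssim\frac m{h\ell}.$$
Cauchy–Schwarz at each of the $j$ scales gives
$$\langle1_E,K1_E\rangle\ge\sum_\ell\frac{m^2}{\ell\, n_\ell}\gtrsim mhj .$$
By Jensen's inequality, $G(\Delta1_E)^k\gtrsim\Delta^km(hj)^{k-1}$. Hence
$$z(\Delta1_E)^k\gtrsim\lambda^k\frac{m}{hs}.$$
Since $m/(hs)\ge1$ and $\beta\ge k$, we conclude that
$$m\lesssim hs\,\lambda^{-\beta}z(\Delta1_E)^\beta .$$

Finally, $z_W(\Delta1_{\{\sigma\ne i\}})=0$. By the triangle inequality, $s\,z(\Delta1_E)^\beta$ is at most a constant times the sum of the $(W,i)$ terms of $\Phi(\sigma)$ and $\Phi(\tau)$. Summing over $W$ proves the lemma. ∎

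## APPENDIX B
## PROOFS OF LEMMAS 3 AND 4

*Proof of Lemma 3:* This is a form of Assouad's argument. Condition (4) persists when $q$ is decreased. We may therefore assume $\sum_Bq_Bm_B\le\Lambda/2$, and it suffices to bound the error below by a constant times this sum.

Generate $F_0$ independently on the sets $B$, using on each the equal mixture of $\nu_B$ and the uniform law. Use independent fair signs elsewhere. Then $F_0$ is $r$-wise uniform.

Independently for each $B$, *plant* its feature with probability $q_B/2$. Let $\sigma$ be the indicator of the planted sets. By Markov's inequality, the planted area outside a given $B$ is at most $\Lambda/2$ with probability at least $1/2$. On this event, $\sigma\in\Sigma$ whatever happens in $B$.

Condition on everything outside $B$, and on any randomness of the estimator. The probability of seeing $\zeta$ on $B$ with nothing planted is at least $\nu_B(\zeta)/4$. The probability of seeing $\zeta$ with the feature planted is at least $q_B\pi_B(\zeta)/4$.

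If the estimator assigns label 1 to at least $m_B/2$ pixels of $B$, it makes at least $m_B/2$ errors in the first case. Otherwise, it does so in the second. By (4), its conditional expected error in $B$ is at least $q_Bm_B/16$. Thus
$$\mathbb E\big[d(\hat\sigma,\sigma)1_{\{\sigma\in\Sigma\}}\big]\ge\frac1{32}\sum_Bq_Bm_B. \qquad\blacksquare$$

*Proof of Lemma 4:*

**Step 1: Three facts about polynomials.** Let $g=\sum_{|S|\le r}\hat g(S)\prod_{x\in S}\zeta_x$ be a polynomial on $V^B$. In this step, $\mathbb E$ and the norms refer to the uniform law. Hypercontractivity [13, Thm. 9.22] gives
$$\|g\|_2\le e^r\|g\|_1. \tag{8}$$

Next, suppose that
$$q\,\mathbb E_\pi g\le\mathbb Eg\qquad\text{for all }g\ge0\text{ of degree at most }r. \tag{9}$$
By Farkas' lemma, the functional $g\mapsto\mathbb Eg-q\mathbb E_\pi g$ on polynomials of degree at most $r$ is represented by a nonnegative measure $\rho$. Then $\nu=\rho+q\pi$ is $r$-wise uniform and dominates $q\pi$, so (4) holds. This is the duality used in [2], [9]. If $r$ is even, averaging $\nu$ with its image under $\zeta\mapsto-\zeta$ gives an $(r+1)$-wise uniform law that dominates $q\pi/2$. This accounts for the last sentence of the lemma.

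The third fact sharpens (8) in the top degree. Let $B_1,B_2,\dots$ be disjoint subsets of $B$. Let $g_b$ be the part of $g$ formed by the monomials with $|S|=r$ and $S\subseteq B_b$. We claim that if $g\ge0$, then
$$\sum_b\|g_b\|_2\le e^r\,\mathbb Eg. \tag{10}$$

Discard the indices with $g_b=0$. By (8) and Hahn–Banach, there is a function $\psi_b:V^{B_b}\to[-1,1]$ whose part of degree at most $r$ equals $-e^{-r}g_b/\|g_b\|_2$. A product of two or more of the $\psi_b$ has no terms of degree below $2r$. Hence
$$0\le\mathbb E\Big[g\prod_b(1+\psi_b)\Big]=\mathbb Eg-e^{-r}\sum_b\|g_b\|_2,$$
which proves (10).

**Step 2: Parts 1 and 3.** For any feature,
$$\mathbb E_\pi g=\sum_S\hat g(S)\,\theta^{|S|}\Pr(S\subseteq A). \tag{11}$$
For a cell and $g\ge0$, Cauchy–Schwarz and (8) bound this by
$$e^r\Big(\sum_{a\le r}(\theta t)^{2a}\Big)^{1/2}\mathbb Eg\lesssim(\theta t)^r\,\mathbb Eg .$$
Part 1 follows from (9).

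For part 3, let $\nu$ be uniform. Then $\mathbb E_\pi[\pi/\nu]=(1+\theta^2)^{t^2}\le e^4$. So $\pi/\nu\le2e^4$ with $\pi$-probability at least $1/2$, which gives (4).

**Step 3: A random curve.** Take independent standard Gaussians $\xi$ and $\xi_I$, where $I$ ranges over the dyadic intervals in $\{0,\dots,M-1\}$. There are $j$ levels of such intervals. With $\omega$ independent and uniform on $[M,2M)$, define
$$\gamma(x)=\frac13\Big(\xi+j^{-1/2}\sum_{I\ni x}\xi_I\Big),\qquad H(x)=\Big\lfloor\omega+\sum_{x'<x}\gamma(x')\Big\rfloor .$$
Since $\mathbb E|\gamma(x)|\le\sqrt2/3<1/2$, the event $\sum_x|\gamma(x)|\le M$ has probability at least $1/2$. We condition on it. Then $H$ has the required range and total variation.

Say that a set $C$ *spans* a dyadic interval $D$ if $D$ is the smallest dyadic interval containing $C$. For an independent copy $H'$ and $1\le a\le4$, we claim that
$$\sum_{|C|=a,\ C\text{ spans }D}\Pr(H=H'\text{ on }C)\lesssim\frac{|D|}M\,j^{(a-2)_+}. \tag{12}$$

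Removing the conditioning costs a factor of at most four. Given $\gamma$, $\gamma'$, and $\omega'$, agreement at the first point of $C$ has probability at most $1/M$. This settles $a=1$.

For $a\ge2$, consecutive points of $C$ determine disjoint half-open gaps. Sort them by length as $J_1,\dots,J_{a-1}$, with lengths $d_1\ge\dots\ge d_{a-1}$. Agreement on $C$ forces the mean of $\gamma-\gamma'$ over $J_c$ to have absolute value below $2/d_c$. The field $\gamma-\gamma'$ has the law of $\sqrt2\gamma$.

The mean of $\gamma$ over $J_1$ has variance at least $1/9$. For $c\ge2$, put
$$L_c=1+\lfloor\log_2(d_{c-1}/d_c)\rfloor .$$
We show that the mean over $J_c$, given the means over the earlier gaps, has variance $\gtrsim L_c/j$.

Every interval contains a dyadic interval of at least a quarter of its length. Choose one inside $J_c$, and add its indicator to those of its first $L_c-1$ ancestors. The resulting function has mean at least $L_c/4$ on $J_c$. Its total sum is at most $2d_{c-1}$, so its mean on each earlier gap is at most 2. Cancel each such mean by subtracting at most 8 times the indicator of a dyadic interval inside that gap.

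We obtain a function $\sum_Ib_I1_I$ with $\sum_Ib_I^2\lesssim L_c$. Its mean is at least $L_c/4$ on $J_c$ and zero on the earlier gaps. Now take the mean of $\gamma$ over $J_c$ minus any linear combination of the earlier means. The vector of its coefficients on the $\xi_I$ has inner product at least $L_c/(12\sqrt j)$ with $(b_I)$. By Cauchy–Schwarz, its variance is $\gtrsim L_c/j$, as required.

Bounding the successive conditional Gaussian densities gives
$$\Pr(H=H'\text{ on }C)\lesssim\frac1{Md_1}\prod_{c=2}^{a-1}\frac1{d_c}\sqrt{\frac j{L_c}} .$$
Sum over $d_{a-1},\dots,d_2$ in turn. Each sum contributes $\lesssim\sum_{L\le j}\sqrt{j/L}\lesssim j$. For given gaps in a given order, at most $3d_1$ translates of $C$ span $D$, because $C$ must straddle the midpoint of $D$. Summing over $d_1\le|D|$ and the finitely many orders proves (12).

**Step 4: Part 2.** Let $A$ be the union of the cells $(x,H(x))$, and let $A'$ be an independent copy. For a nonempty pixel set $S$, let $D(S)$ be the dyadic interval spanned by its cell columns. Since $\Pr(S\subseteq A)^2=\Pr(S\subseteq A\cap A')$, and each column of $A$ contains $t^2$ pixels, (12) gives
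$$w_a(D):=\sum_{|S|=a,\ D(S)=D}\Pr(S\subseteq A)^2\lesssim t^{2a}\frac{|D|}Mj^{(a-2)_+}.$$
For $a=1$, only intervals of length one occur. Consequently $\sum_Dw_a(D)\lesssim t^{2a}j^{a-1}$ for every $1\le a\le4$.

Let $g\ge0$ have degree at most $r$ and $\mathbb Eg=1$. By (8), the terms of (11) of degree $1\le a<r$ contribute
$$\lesssim(\theta t)^aj^{(a-1)/2}\le(\theta t)^rj^{r/2-1}.$$

For degree $r$, group the terms by $D(S)$. The vertical strips above the dyadic intervals of one length $\ell$ are disjoint. By Cauchy–Schwarz in each strip and (10), these intervals together contribute
$$\lesssim\theta^r\max_{|D|=\ell}w_r(D)^{1/2}\lesssim(\theta t)^r(\ell/M)^{1/2}j^{r/2-1}.$$
The sum over dyadic $\ell\le M$ is geometric. Thus $\mathbb E_\pi g\lesssim(\theta t)^rj^{r/2-1}$, and (9) completes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 1

*Upper bound:* Order $r+1$ implies order $r$, so it suffices to treat order $r$. Use (2) with
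$$h=\big\lceil(\epsilon+1)\Delta^{-1}\eta^{-1/(r+1)}\big\rceil .$$
Since $P\ge8n$ and $\eta$ is small, we have $h\le n$. Hence $h^2\le|W_x|\le4h^2$.

An error at $x$ requires one of two events. Either at least a quarter of $W_x$ has labels different from $\sigma(x)$, or some $\alpha_i(x)$ differs from its mean by at least $1/4$.

Fix an offset of $\ell^\infty$ norm less than $h$. At most $2hP$ pairs with that offset have different labels, as one sees by joining each pair along translates of one monotone lattice path. Averaging over offsets shows that the first event occurs at $\lesssim hP$ pixels.

For the second event, split $W_x$ into residue classes modulo $\epsilon+1$ in each coordinate. The pixels in one class are $r$-wise independent. The $r$th moment of their centered sum therefore equals that for independent variables. By (1), Minkowski's inequality, and Cauchy–Schwarz over the classes,
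$$\|\alpha_i(x)-\mathbb E\alpha_i(x)\|_{L^r}\lesssim\frac{\epsilon+1}{\Delta h}.$$
Markov's inequality now bounds the expected error fraction by a constant times
$$\frac{hP}{n^2}+\Big(\frac{\epsilon+1}{\Delta h}\Big)^r\lesssim\eta^{r/(r+1)}.$$

*Lower bound:* We first reduce to $\epsilon=0$. Let $b$ be the largest power of two with $2(b-1)\le\epsilon$, so that $b\asymp\epsilon+1$. Take an instance with side $n/b$, length bound $P/b$, and persistence length zero, and enlarge every pixel to a $b\times b$ block. The resulting textures have persistence length $\epsilon$ of the same order, and $\eta$ changes by a bounded factor. An estimator for the enlarged instance gives one for the original, with the same expected error fraction, by sampling one output label in each block. This reduction applies to both classes of labelings.

Now let $\epsilon=0$. Choose a power of two $t$ with $\theta t\asymp\eta^{-1/(r+1)}$ and $\theta t\ge1$. For small $\eta$, we have $t\le n/2$. Tile $X$ by cells.

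A union of cells with area at most $\Lambda=Pt/4$ has boundary length at most $P$, and $t^2\le\Lambda/2$. Lemma 3 and part 1 of Lemma 4 give, at orders $r$ and $r+1$, the lower bound
$$\min\big\{Pt/n^2,\ (\theta t)^{-r}\big\}\asymp\eta^{r/(r+1)}. \qquad\blacksquare$$

## APPENDIX D
## PROOF OF THEOREM 2

*Upper bound:* Since higher orders imply lower ones, it suffices to treat $r=2,4,6$.

First let $\epsilon=0$. By (N) and the choice of $s_0$, the family $\mathcal T_\sigma$ has $\lesssim P/s$ squares of each side $s$. It has at most $J=1+\lfloor\log_2(1/\eta)\rfloor$ scales, because $s_0/h\le1/\eta$. For the true labeling $\sigma$, Lemma 1 and (1) give
$$\mathbb E\,\Phi(\sigma)\lesssim P\cdot\begin{cases}\sum_{j\le J}1,&r=2,\\ \sum_{j\le J}j^{-1},&r=4,\\ \sum_{j\le J}j^{-4/3},&r=6.\end{cases}$$
In each case, this is $\lesssim P\lambda^\beta$. Since $\Phi(\hat\sigma)\le\Phi(\sigma)$, Lemma 2 yields
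$$\mathbb E\,d(\hat\sigma,\sigma)\lesssim hP\asymp n^2\eta\lambda .$$

For general $\epsilon$, let $b$ be the least power of two exceeding $\epsilon$. Each of the $b^2$ cosets of $b\mathbb Z^2$ in $X$ is an image of side $n/b$ with $r$-wise independent pixels.

Take the boundaries of all dyadic $b\times b$ blocks that meet $\Gamma_\sigma$. After rescaling, they form a network of length $\lesssim P/b$, by (N). This network contains the boundary of the labeling on each coset. Indeed, if neighboring samples have different labels, then $\Gamma_\sigma$ meets one of their two blocks.

We apply the case $\epsilon=0$ to each coset separately. Its parameter is comparable to $\eta$, so the bound follows.

*Lower bound:* As in Appendix C, we may assume $\epsilon=0$. Let $t$ be the power of two with $\lambda\le\theta t<2\lambda$. Let $w\le n$ be the least power of two that is at least $8n^2/P$.

Cut the image into horizontal strips of height $w$. The frame and the cuts form a network of length at most $4n+n^2/w\le5P/8$.

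Let $J$ be the largest integer with $16\cdot2^{J-1}t\le w$. Since $w/t\asymp1/(\eta\lambda)$, we have $J\asymp\log(1/\eta)$ for small $\eta$. For each $j\le J$, put $M=2^{j-1}$. In every strip, tile the band at heights $[4Mt,7Mt)$ above the bottom of the strip by rectangles of $M\times3M$ cells. Bands for different $j$ are disjoint.

For $r\le5$, give each rectangle the feature from part 2 of Lemma 4. It has size $m_B=Mt^2$. At each scale $j$, these sizes sum to
$$n^2t/w\ge Pt/16 .$$

A realization of a feature can be added to the network using

- length at most $4Mt$ to outline its cells,
- length at most $2Mt$ to join consecutive cells vertically, and
- length at most $7Mt$ to reach the bottom of the strip.

The total is at most $13m_B/t$. Hence every union of area at most $\Lambda=Pt/52$ defines a labeling in $\Sigma_c(P)$. Also $m_B\le wt/16\le Pt/128\le\Lambda/2$.

With $r'=2\lfloor r/2\rfloor\in\{2,4\}$, Lemma 4 gives
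$$\sum_Bq_Bm_B\gtrsim Pt\,\lambda^{-r'}\sum_{j\le J}j^{1-r'/2}\gtrsim Pt .$$
By Lemma 3, $R_r(\Sigma_c(P))\gtrsim Pt/n^2\asymp\eta\lambda$.

For $6\le r\le\infty$, we have $\lambda=1$. Keep only the scale $j=1$, and use one fixed cell in each rectangle as its feature. Part 3 of Lemma 4 gives $\sum_Bq_Bm_B\gtrsim Pt$, and Lemma 3 again completes the proof. ∎
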